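# Uniform ℓ₁ Recovery of Tree-Sparse Signals Has Worst-Case Measurement Overhead $(\log\log N)^{2-o(1)}$

Claude

*Autonomous unpublished manuscript*

Model-based compressive sensing recovers a signal of length $N$ from $O(K)$ measurements when its nonzero wavelet coefficients form a rooted tree of $K$ nodes. Measured signals are only close to this model. This paper studies how many measurements $M$ are needed if one matrix must recover every signal with $\ell_1$ error at most $\alpha$ times its distance from the model. The main result is a lower bound for all matrices and all decoders: if $K\ge\exp((\log\log N)^{13})$, then
$$M\ge \frac{cK(\log\log N)^2}{\alpha^2(\log\log K)^9}.$$
A construction with $O(K(\log\log N)^2)$ rows is also given, for every $K$ and every fixed $\alpha>4$. For such $\alpha$, the optimal ratio $M/K$, maximized over $K$, is therefore $(\log\log N)^{2-o(1)}$. The exponents in the two bounds agree when $K$ is as above and $\log\log K=(\log\log N)^{o(1)}$. The lower bound gives nothing when $K$ is a power of $N$, and no efficient decoder is claimed.

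## 1. Introduction

A wireless sensor pays for each measurement that it transmits. This has led designers to use the tree structure of wavelet coefficients. The volcano monitoring scheme of Liu et al. [1], for example, combines a sparse matrix with tree-based hard thresholding, and is tested with $M=4K$ measurements. It rests on the theory of Baraniuk et al. [2], which removes the usual factor $\log(N/K)$ for tree-sparse signals.

The error bound in [1] assumes an exactly sparse signal. A seismic trace also has many small coefficients outside any small tree, so a stronger guarantee is needed. Identify the coordinates with the nodes of a complete binary tree, where $N=2^h-1\ge15$. Let $\mathcal T_K$ be the family of rooted subtrees with at most $K$ nodes, and put
$$\sigma_K(x)=\min_{T\in\mathcal T_K}\|x_{T^c}\|_1 .$$
A real $M\times N$ matrix $\Phi$ *has factor* $\alpha\ge1$ if some decoder $\Delta$ satisfies
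$$\|x-\Delta(\Phi x)\|_1\le\alpha\,\sigma_K(x)\qquad\text{for all }x\in\mathbb R^N. \tag{1}$$

Indyk asked whether a constant factor is possible with $M=O(K)$ [3]. Indyk and Price [4] obtained the factor $O(\sqrt{\log(N/K)})$ with that many rows. Indyk and Razenshteyn [5] obtained a constant factor with $O(K\log(N/K)/\log\log(N/K))$ rows, for $K\gg\log N$. Bah et al. [6] supplied a thresholding decoder for such matrices. The row count in [5] is optimal among matrices that nearly preserve the $\ell_1$ norm of tree-sparse vectors. That lower bound does not apply to general matrices.

In this paper the following two estimates are proved for the best possible factor:
$$c\sqrt{\frac KM}\,\frac{\log\log N}{(\log\log K)^{9/2}}\ \le\ \alpha\ \le\ 4+C\sqrt{\frac KM}\,\log\log N .$$
The right one requires $M\ge CK$ and is proved in Section 2. The left one requires $K\ge\exp((\log\log N)^{13})$. It is the main result and is proved in Section 3. Section 4 compares them, and Section 5 concludes.

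Logarithms are natural. The constants $c,C$ in bounds are absolute. A Euclidean norm is written $|\cdot|$, the operator norm $\|\cdot\|$, the Frobenius norm $\|\cdot\|_F$, and relative entropy $D(\cdot\|\cdot)$.

## 2. Measurement Matrix

**(A) Construction.** Nodes below the first $K$ levels belong to no tree in $\mathcal T_K$. We may ignore them, since decoding them as zero adds the same amount to the error and to $\sigma_K$. Thus assume $h\le K$, and put $\ell=\lceil\log_2h\rceil$.

Give each node an independent uniform label in $\{1,\dots,K\}$ and an independent string of fair bits. For $0\le j<\ell$, a *cell of layer $j$* consists of the nodes with a given label and given first $2^j$ bits. The cells of layer $\ell$ are the singletons. A cell $c$ of layer $j$ has weight $w(c)=2^j$, and there are at most $K2^{2^j}$ such cells. Define
$$(\Psi x)_c=w(c)^{-1/2}\sum_{i\in c}x_i,\qquad \Phi=G\Psi,$$
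where $G$ has $M$ rows and independent $\mathcal N(0,1/M)$ entries. This is a hashed relative of the pyramid transform in [4], with weighted sparsity in the sense of [7].

**(B) Error Bound Analysis of the Matrix.**

**Theorem 1.** *If $M\ge CK$, some realization of $\Phi$ has factor $4+C\sqrt{K/M}\,\log\log N$.*

*Proof.* One lemma is needed. For $S\in\mathcal T_{2K}$ and $i\in S$, let $c_i$ be the cell of lowest layer that meets $S$ exactly in $i$. These cells are disjoint.

**Lemma 2.** *The labels and bits can be fixed so that $\sum_{i\in S}w(c_i)\le CK$ for every $S\in\mathcal T_{2K}$.*

To see this, order $S$. Let $t_i$ be the largest number of initial bits that $i$ shares with an earlier node of the same label, or zero if there is none. Given the earlier nodes, $P(t_i\ge d)\le2^{1-d}$, so $E2^{t_i/2}\le6$. There are at most $4^{2K+1}$ sets $S$. A union bound therefore gives $\sum t_i\le CK$ for all of them.

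For $d\ge1$, at most $2\#\{i:t_i\ge d\}$ nodes share their label and $d$ bits with another node of $S$. If $w(c_i)>1$, then $i$ shares at least $w(c_i)/2$ bits. Hence $\sum w(c_i)\le2K+4\sum t_i$, which proves the lemma.

Let $W=cM\ge2K$. Consider the subspaces spanned by the columns of $\Psi$ indexed by some $S\in\mathcal T_{2K}$, together with the coordinate vectors of a set of cells of total weight at most $2W$. Their dimension is at most $3W$. Their number is at most
$$4^{2K+1}e^{6W}\prod_c\bigl(1+e^{-3w(c)}\bigr)\le e^{CW}.$$
By the standard net argument [8], if $W/M$ is small enough, we can fix $G$ so that $|y|/2\le|Gy|\le2|y|$ on all these subspaces.

Let $\Phi z=0$, $S\in\mathcal T_{2K}$ and $u=z_{S^c}$, with $\|u\|_1\le1$. Call a cell $c$ *heavy* if $\|u_c\|_1\ge w(c)/W$. Ancestors of heavy cells are heavy. The deepest heavy cells are disjoint, so all heavy cells together have weight at most $2W$. Let $y$ be the restriction of $\Psi u$ to them.

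In layer $j$, the sums of $u$ over the other cells have $\ell_1$ norm at most one and entries at most $2^j/W$ in modulus. This vector is a convex combination of vectors with the same entry bound and at most $\lceil W/2^j\rceil$ nonzero entries. After scaling by $2^{-j/2}$, each of these has norm at most $\sqrt{2/W}$ and support weight at most $2W$. Since $G\Psi z=0$,
$$|\Psi z_S+y|\le2|G(\Psi u-y)|\le4(\ell+1)\sqrt{2/W}.$$
Read off the coordinates $c_i$ and apply Cauchy–Schwarz and Lemma 2. This gives $\|z_S\|_1\le1+C(\ell+1)\sqrt{K/M}$. By homogeneity,
$$\|z\|_1\le\bigl(2+C(\ell+1)\sqrt{K/M}\bigr)\sigma_{2K}(z)\qquad(z\in\ker\Phi).$$
As in [9], decode by minimizing $\sigma_K(\hat x)$ subject to $\Phi\hat x=\Phi x$. Then $\sigma_{2K}(x-\hat x)\le2\sigma_K(x)$, and the theorem follows. ∎

## 3. Lower Bound for Arbitrary Matrices

**(A) Overview of the Argument.** The barycenter of any distribution on the columns lies in the image of the $\ell_1$ ball. We cluster the columns at about $\log\log N/\log\log K$ resolutions. A random tree-sparse signal $z$ is then revealed one term at a time. After each term, we reweight the columns at all resolutions so that their barycenter follows the signal. It results that $\Phi z$ lies, modulo a small subspace, in a small multiple of the image of the $\ell_1$ ball. The signal takes too many distant values for this to be compatible with a small $\alpha$.

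The reweighting is in the spirit of stochastic localization [10]. Its main difficulty is that weights must remain nonnegative. Lemmas 5–7 control and then remove the effect of this constraint.

**(B) Statement and Preliminary Lemmas.**

**Theorem 3.** *Let $\max\{16,\exp((\log\log N)^{13})\}\le K\le N$. If a real $M\times N$ matrix has factor $\alpha\ge1$, then*
$$\alpha\ge c\sqrt{\frac KM}\;\frac{\log\log N}{(\log\log K)^{9/2}}.$$

*Proof.* Identify the range of $\Phi$ with $\mathbb R^m$. Then $K\le m\le M$, because $\Phi$ is injective on vectors supported on a fixed tree of $K$ nodes. Let $v_i$ be the columns, let $B=\operatorname{conv}\{\pm v_i\}$, and let $\|\cdot\|_B$ be the norm with unit ball $B$.

Since $\Delta(0)=0$, (1) gives $\|x\|_1\le\alpha\sigma_K(x)$ on the kernel. Apply this to $z-u$, where $\Phi u=\Phi z$. It follows that
$$\|z\|_1\le2\alpha\|\Phi z\|_B\qquad\text{whenever }\sigma_K(z)=0. \tag{2}$$

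Set
$$\omega=\log K,\qquad J=\Bigl\lfloor\frac{\log\log N}{14\log\omega}\Bigr\rfloor,\qquad s_j=\omega^{7j},\qquad \Lambda=e^{J^6}.$$
The theorem follows from $\alpha\ge1$ unless $J\ge C_0(\log\omega)^{7/2}$ and $m\le KJ^2$, where $C_0$ is any fixed constant. We may therefore assume that $J$ is as large as we wish and that
$$\log\omega\le J\le\omega^{1/13},\qquad K\le m\le KJ^2. \tag{3}$$
In particular $s_J\le\sqrt{\log N}$, and each fixed power of $s_J$ is less than $\Lambda$. We shall prove
$$\alpha\ge cJ\sqrt{K/m}\,(\log\omega)^{-7/2}. \tag{4}$$
Five lemmas will be used.

**Lemma 4** (see [11, 12]). *There is a Euclidean norm on $\mathbb R^m$ with the following properties.*

1. *For every $d>0$, $B$ can be split into at most $\exp(Cm\log^2m/d^2)$ sets of diameter at most $d$.*
2. *For every $1\le k\le m$, there is a subspace $F$ of dimension at most $k$ such that $x\in F+C\sqrt{m/k}\,|x|B$ for all $x$.*

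Indeed, in the $\ell$-position a standard Gaussian vector $g$ satisfies $E\|g\|_B=\sqrt m$ and $E\sup_{x\in B}\langle g,x\rangle\le C\sqrt m\log m$. Part 1 is then Sudakov's inequality, and part 2 is the dual form of the low $M^*$ estimate.

We use this norm from now on. Fix a subspace $F_0$ with
$$\dim F_0\le m/J^5,\qquad x\in F_0+J^3|x|B\quad\text{for all }x. \tag{5}$$

Next let $p$ be a law on a finite indexed family of vectors of squared diameter at most $Q=\omega^3m$. Write $e$ for the centered random vector and $S$ for its covariance. Call $p$ *$j$-regular* if
$$\operatorname{Var}_p(e^TAe)\le\frac{\omega^{12}m}{s_j}\operatorname{tr}\bigl(A(S+I)A\bigr)\quad\text{for all symmetric }A.$$
For every matrix $L$ with $\|L\|\le\omega$, this implies
$$\operatorname{Var}_p\bigl((Le)^TA(Le)\bigr)\le\frac{\omega^{14}m}{s_j}\operatorname{tr}\bigl(A(LSL^T+\omega^2I)A\bigr). \tag{6}$$
Define $V(p)=\operatorname{tr}\psi(S)$, where
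$$\psi(x)=(1+\log(1+Q))x-(1+x)\log(1+x).$$
The function $\psi$ is increasing and concave on $[0,Q]$. Hence $V$ is concave in $p$, and $0\le V\le4\omega^4m$.

The next lemma is a quadratic analogue of the entropy-efficient decompositions in [13].

**Lemma 5.** *Every such $p$ is the mean of a random $j$-regular law $p'$, taking finitely many values, with*
$$E\,D(p'\|p)\le\frac{s_j}{\omega^{12}m}\bigl(V(p)-EV(p')\bigr).$$

*Proof.* Put $\rho=\omega^{12}m/s_j$. Minimize $E[V(p')+\rho D(p'\|p)]$ over mixtures with mean $p$. A finite minimizer exists by compactness and Carathéodory's theorem. Comparison with the trivial mixture gives the stated inequality.

Fix a component $p'$, and diagonalize its covariance $S$ with eigenvalues $\lambda_a$. For a centered function $g$, split the component equally into $(1\pm\varepsilon g)p'$. The average relative entropy rises by $\varepsilon^2Eg^2/2+o(\varepsilon^2)$. The new covariances are at most $S\pm\varepsilon Z$, where $Z=E[g\,ee^T]$.

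The second derivative of $\operatorname{tr}\psi(S+\varepsilon Z)$ at zero is
$$-\sum_{a,b}Z_{ab}^2\frac{\log(1+\lambda_a)-\log(1+\lambda_b)}{\lambda_a-\lambda_b}\ \le\ -\sum_{a,b}\frac{2Z_{ab}^2}{2+\lambda_a+\lambda_b}.$$
Here the quotient is a derivative when $\lambda_a=\lambda_b$, and we used that the logarithmic mean is at most the arithmetic mean. By minimality, the last sum is at most $\rho Eg^2$. Take $g=e^TAe-Ee^TAe$. Cauchy–Schwarz gives
$$Eg^2=\operatorname{tr}(AZ)\le\bigl(\operatorname{tr}(A(S+I)A)\bigr)^{1/2}(\rho Eg^2)^{1/2},$$
which is regularity. ∎

A *kernel* $A(x,y)$ on a product of finite probability spaces acts by $Af(x)=E_yA(x,y)f(y)$. Its singular values and operator norm refer to the two $L_2$ spaces. For vector-valued $w$,
$$E_y|E_xA(x,y)w(x)|^2\le\|A\|^2E|w|^2. \tag{7}$$

**Lemma 6.** *Put $p=\Lambda^4/K$ and let $1/K\le\beta\le\Lambda/K$. Suppose that $0\le A\le A'\le\Lambda^3$ entrywise, and that all row and column means of $A'$ are at most $p$. Suppose also that $A'=A_0+A_1$, where $|A_0|\le p$ entrywise and $\|A_1\|\le\beta$. Let $A^\sharp$ be the part of the singular value expansion of $A$ with singular values above $2\beta$. Then $|A^\sharp|\le1/\Lambda$ entrywise.*

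*Proof.* Let $q=6J^6$. Entrywise, $(AA^*)^q\le(A'A'^*)^q$. In the latter product, replace the factors $A'$ by $A_1$ one at a time. The row and column means of $|A_1|$ are at most $2p$, so each replacement changes an entry by at most $(2p)^{2q}$. Moreover,
$$(A_1A_1^*)^q(x,x)\le\beta^{2q-2}E_yA_1(x,y)^2\le4\Lambda^3p\,\beta^{2q-2}.$$
Thus the diagonal entries of $(AA^*)^q$, and likewise of $(A^*A)^q$, are at most $2q(2p)^{2q}+4\Lambda^3p\beta^{2q-2}$. Cauchy–Schwarz in the singular value expansion bounds $|A^\sharp(x,y)|$ by $(2\beta)^{1-2q}$ times this quantity. The result is at most
$$4q\Lambda^{8q+1}/K+8\Lambda^74^{-q}\le1/\Lambda,$$
because $\log K\ge J^{13}$. ∎

The next lemma is a form of the extrapolation behind Pisier's $K$-convexity estimate [11].

**Lemma 7.** *Let $f$ be a mean-zero, $B$-valued function of finitely many independent variables $X_l$, and put $f_1=\sum_lE[f\mid X_l]$. For each $n\ge1$, some function $g$ with values in $4n^2B$ satisfies $\|f_1-g\|_{L_2}\le4n^22^{-n}\|f\|_{L_2}$.*

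*Proof.* Let $T_tf$ be the average of $f$ when each variable is kept with probability $t$ and otherwise resampled. It is $B$-valued and equals $\sum_kt^kf_k$, where $f_k$ are the orthogonal Hoeffding components.

Markov's inequality gives $|P'(0)|\le4n^2\max_{[0,1/2]}|P|$ for polynomials of degree at most $n$. Hence a signed measure $\gamma$ on $[0,1/2]$, of total variation at most $4n^2$, represents $P\mapsto P'(0)$ on these polynomials. Take $g=\int T_tf\,d\gamma(t)$. The coefficient of $f_k$ in $g-f_1$ vanishes for $k\le n$, and is at most $4n^22^{-n}$ in modulus otherwise. ∎

**Lemma 8.** *Let $X_1,X_2,\dots$ be independent copies of a positive semidefinite $m\times m$ matrix $X$ with $EX\preceq I$, and let $r\ge2$ be an integer. For some $G\le r^{2r}$, the expected number of eigenvalues of $G^{-1}\sum_{g\le G}X_g$ above $3$ is at most $3m/r$.*

*Proof.* For some $0\le i<r$, the eigenvalues of $X$ in $[r^{2i},r^{2i+2})$ have expected sum at most $m/r$. Split each $X_g$ spectrally into the parts below, inside and above this interval, and take $G=r^{2i+1}$.

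The upper parts have expected total rank at most $m/r$. The average of the middle parts has expected trace at most $m/r$. The average of the lower parts has mean at most $I$, and its expected squared Frobenius distance from that mean is at most $r^{2i}m/G=m/r$. Weyl's inequalities finish the proof. ∎

**(C) Choice of a Distribution on the Columns.** By Lemma 4 and successive common refinement, there are nested partitions $\mathcal P_0,\dots,\mathcal P_J$ of the leaves, each finer than the last, such that
$$\log|\mathcal P_j|\le s_{j+1},\qquad \operatorname{diam}\{v_i:i\in c\}\le d_j:=\sqrt{\omega^3m/s_{j+1}}\quad(c\in\mathcal P_j). \tag{8}$$
Choose one column $u(c)$ from each cell. Let $\mu$ be the uniform law on the leaves.

Let $\nu$ be a law on $\mathcal P_J$, and let $c_0\supseteq\dots\supseteq c_J$ be the corresponding random cells. Its barycenter $a(\nu)=E_\nu u(c_J)$ belongs to $B$.

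For $c\in\mathcal P_{j-1}$, let $\nu_c$ be the conditional law of $c_j$. Attach the vector $\sqrt{s_j}\,u(c_j)$ to each outcome. These vectors have squared diameter at most $Q$. Write $e_j$ for the conditionally centered vector and $S_c$ for its covariance. With $\varphi(S)=S(I+S/\Lambda)^{-1}$, define
$$\Gamma(\nu)=\omega^{-2}I+\sum_{j=1}^JE_\nu\varphi(S_{c_{j-1}}),\qquad \mathcal V(\nu)=\sum_{j=1}^JE_\nu V(\nu_{c_{j-1}}).$$

Both are concave in $\nu$, the first in the semidefinite order. To see this, let $\nu=E\nu'$. Then $\nu_c$ is a mixture of the laws $\nu'_c$, with weights proportional to $\nu'(c)$. The covariance of a mixture dominates the mixture of the covariances, and $\varphi$ is operator monotone and operator concave.

Let $D_j(\nu)$ be the relative entropy of $\nu$ with respect to $\mu$ on $\mathcal P_j$, and put $\operatorname{cost}(\nu)=\sum_{j=1}^JD_j(\nu)/s_j$. Choose $\nu_*$ to minimize the continuous function
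$$\log\det\Gamma(\nu)+\frac mJ\operatorname{cost}(\nu), \tag{9}$$
and write $\Gamma_*=\Gamma(\nu_*)$. We always have $\Gamma\succeq\omega^{-2}I$ and $\operatorname{tr}\Gamma\le\omega^4m$. Comparison with $\mu$ therefore gives
$$\operatorname{cost}(\nu_*)\le6J\log\omega. \tag{10}$$

**(D) Analysis of the Reweighting Process.** Call a finite-valued random vector $\xi$, with a finite-valued label $Y$, *admissible* if $(Y,\xi)$ and $(Y,-\xi)$ have the same law and
$$E\xi\xi^T\preceq I,\qquad|\xi|^2\le\Lambda^2m,\qquad E[\xi\xi^T\mid Y]\preceq\Lambda^2I,$$
$$E\operatorname{Var}(\xi^TA\xi\mid Y)\le\omega^{17}m\|A\|_F^2\quad\text{for all symmetric }A. \tag{11}$$
Multiplication by a fixed contraction preserves admissibility. Put
$$b=\sqrt{J/(32Km)},\qquad n=\lceil40\log\omega\rceil .$$

**Proposition 9.** *There is a subspace $F_1\supseteq F_0$ of dimension at most $2m/J^5$ with the following property. If $(Y_l,\xi_l)$, $1\le l\le K$, are independent and admissible, then with probability at least $0.9$,*
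$$\Gamma_*^{1/2}\sum_l\xi_l\in F_1+9n^3b^{-1}B.$$

*Proof.* We construct a martingale of laws on $\mathcal P_J$, starting at $\nu_*$. Round $l$ consists of a regularization followed by a reweighting.

*Step 1: regularization.* Apply Lemma 5 to every conditional law $\nu_c$ at every level $j$. Use fresh, independent randomness for the different cells. The resulting law has mean $\nu$, and all its conditional laws are regular. Denote it again by $\nu$. It is independent of $(Y_l,\xi_l)$.

*Step 2: reweighting.* Write $\Gamma=\Gamma(\nu)$, and put
$$X=\Gamma_*^{-1/2}\Gamma\Gamma_*^{-1/2},\qquad U=(I+X)^{-1}\Gamma_*^{-1/2},\qquad \zeta_j=U(I+S_{c_{j-1}}/\Lambda)^{-1}e_j.$$
We have $\|U\|\le\omega$ and $U\Gamma U^T\preceq I$. Together with (6), this gives
$$\sum_jE_\nu\zeta_j\zeta_j^T\preceq I,\qquad|\zeta_j|^2\le\omega^5m,\qquad E_\nu[\zeta_j\zeta_j^T\mid c_{j-1}]\preceq\omega^2\Lambda I,$$
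$$E_\nu\operatorname{Var}(\zeta_j^TA\zeta_j\mid c_{j-1})\le\omega^{17}m\|A\|_F^2/s_j. \tag{12}$$

Consider the following kernels in the variables $c_j$ and $(Y,\xi)=(Y_l,\xi_l)$:
$$k_j=b\sqrt{s_j}\,\langle\xi,\zeta_j\rangle,\qquad A=\bigl(|k_j|-\tfrac1{2J}\bigr)_+,\qquad A'=Jk_j^2 .$$
Then $\|k_j\|\le b\sqrt{s_j}$ and $0\le A\le A'\le\Lambda^3$. The mean of $A'$ over $(Y,\xi)$ is at most $\Lambda^4/K$. So is its mean over $c_j$ within any parent cell. Put
$$A_1=Jb^2s_j\bigl\langle\xi\xi^T-E[\xi\xi^T\mid Y],\ \zeta_j\zeta_j^T-E_\nu[\zeta_j\zeta_j^T\mid c_{j-1}]\bigr\rangle .$$
By (11) and (12),
$$\|A_1\|\le\beta:=Jb^2\omega^{17}m\sqrt{s_j}\in[1/K,\Lambda/K].$$
Each of the three terms of $A'-A_1$ contains a conditional covariance. Hence, entrywise,
$$|A'-A_1|\le Jb^2s_jm\,(2\omega^5\Lambda^2+\omega^2\Lambda^3)\le\Lambda^4/K.$$

Lemma 6 therefore applies. Center $A-A^\sharp$ over $(Y,\xi)$, and then within each parent cell. Call the result $\tilde A$, and set $\kappa_j=k_j+\tilde A$. Centering increases neither the operator norm nor the $L_2$ norm. The kernel $\tilde A$ is even in $\xi$, because $A^\sharp$ is obtained from $A$ by a projection acting on the variable $c_j$. Also $|\tilde A-A|\le3\Lambda^4/K+4/\Lambda\le1/(2J)$.

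Thus $\kappa_j$ is centered in both senses, its odd part is $k_j$, and
$$\kappa_j\ge-1/J,\qquad E\kappa_j^2\le4Ek_j^2,\qquad\|\kappa_j\|\le b\sqrt{s_j}+2\beta\le\omega^{18}b\sqrt{s_j}. \tag{13}$$
Reveal $(Y_l,\xi_l)$ and replace $\nu$ by $(1+\sum_j\kappa_j)\nu$. This is a probability law with mean $\nu$.

*Step 3: stability of $\Gamma$.* If $E\nu'=\nu$, the expected increase of $D_j$ equals the expected relative entropy of $\nu'$ with respect to $\nu$ on $\mathcal P_j$.

For a reweighting, this is at most $\sum_{i\le j}E\kappa_i^2$, since the $\kappa_i$ are orthogonal. The expected cost thus rises by at most
$$2\sum_jE\kappa_j^2/s_j\le8b^2E|\xi_l|^2.$$

For a regularization, use Lemma 5 and the chain rule. The expected cost rises by at most $2/(\omega^{12}m)$ times the expected decrease of $\mathcal V$. By concavity, reweighting does not increase $E\mathcal V$. All regularizations together therefore cost at most $8J\omega^{-8}$.

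Let $\tau=K^{-1}\sum_lE|\xi_l|^2$, and let $X_l$ be the matrix $X$ of round $l$. The minimality of $\nu_*$ in (9) yields
$$-E\log\det X_l\le\frac mJ\bigl(8b^2K\tau+8J\omega^{-8}\bigr)=\frac\tau4+\frac{8m}{\omega^8}.$$
Concavity gives $EX_l\preceq I$. For $x>0$, we have $(1-x)^2/(1+x)^2\le2(x-1-\log x)$. Hence the fixed contractions $R_l=E[(I-X_l)(I+X_l)^{-1}]$ satisfy
$$E|R_l\xi_l|^2\le\|R_l\|_F^2\le\tau/2+16m/\omega^8. \tag{14}$$

*Step 4: motion of the barycenter.* The reweighting in round $l$ moves the barycenter by $\delta_l=\sum_jE_\nu[\kappa_ju(c_J)]$. Since $\kappa_j$ is centered within parent cells, (7), (8) and (13) give
$$\|\delta_l\|_{L_2}\le\sum_j\omega^{18}b\sqrt{s_j}\,d_{j-1}\le\omega^{20}b\sqrt m. \tag{15}$$

The part of $\delta_l$ that is odd in $\xi_l$ is $\sum_jE_\nu[k_ju(c_J)]$. Replacing $u(c_J)$ by $u(c_j)$ changes it by at most $\sum_jb\sqrt{s_j}\,d_j=Jb\sqrt m/\omega^2$ in $L_2$. After this replacement it equals
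$$b(\Gamma-\omega^{-2}I)U^T\xi_l=b\,\Gamma_*^{1/2}X_l(I+X_l)^{-1}\xi_l-b\,\omega^{-2}U^T\xi_l .$$
Now average over the past. The odd part of $E[\delta_l\mid Y_l,\xi_l]$ is
$$\tfrac b2\,\Gamma_*^{1/2}(I-R_l)\xi_l, \tag{16}$$
up to a linear function of $\xi_l$ with $L_2$ norm at most $2b\sqrt m/\omega$.

Let $\bar a$ be the conditional mean of the final barycenter given all the pairs $(Y_l,\xi_l)$. It is $B$-valued. Regularizations contribute nothing to this conditional mean. Thus $\bar a-a(\nu_*)$ is the sum of the conditional means of the $\delta_l$, and these are martingale differences.

Let $f$ be the odd part of $\bar a$ under the simultaneous change of all signs of the $\xi_l$. It is $B$-valued with mean zero, and $\|f\|_{L_2}\le\omega^{20}b\sqrt{Km}$ by (15). Furthermore, $E[f\mid Y_l,\xi_l]$ is the odd part of $E[\delta_l\mid Y_l,\xi_l]$. Lemma 7 and (16) now give
$$\Gamma_*^{1/2}\sum_l(\xi_l-R_l\xi_l)\in8n^2b^{-1}B+\mathrm{err},\qquad\|\mathrm{err}\|_{L_2}\le5\sqrt{Km}/\omega. \tag{17}$$

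*Step 5: iteration.* Repeat the construction from $\nu_*$ with the admissible vectors $R_l\xi_l$, and continue for $n$ repetitions in all. By (14), the final value of $\tau$ is at most $2^{-n}m+32m/\omega^8\le m/\omega^7$.

Let $F_1$ be spanned by $F_0$ and the eigenvectors of $\Gamma_*$ with eigenvalue above $\omega^5$. There are at most $m/\omega$ of these eigenvectors. Modulo $F_1$, the final remainder, multiplied by $\Gamma_*^{1/2}$, has $L_2$ norm at most $\sqrt{Km}/\omega$.

Add the $n$ relations (17). The original sum lies in $F_1+8n^3b^{-1}B$, up to an error of $L_2$ norm at most $6n\sqrt{Km}/\omega$. By Chebyshev's inequality, (3) and (5), this error lies in $F_0+b^{-1}B$ with probability at least $0.9$. ∎

**(E) A Hard Tree-Sparse Signal.** By (10), at least $J/2$ levels satisfy $D_j(\nu_*)\le12s_j\log\omega$. Put $h_j=\lceil1000s_j\log\omega\rceil$, which is less than $h$. A *block* of level $j$ is the set of $2^{h_j}$ leaves below a node of height $h_j$.

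A random *group* is generated as follows.

1. Choose $j$ uniformly among the levels just described.
2. Let $\pi$ be the law on leaves that agrees with $\nu_*$ on $\mathcal P_j$ and is uniform inside each cell of $\mathcal P_j$.
3. Draw a leaf from $\pi$. Condition $\pi$ on the block of that leaf and on its cell $c\in\mathcal P_{j-1}$.
4. Apply Lemma 5 to the conditioned law, with the vectors $\sqrt{s_j}\,u(c_j)$, and take a random component $p$.

By the chain rule, the expected relative entropy of $p$ with respect to the uniform law on its block, given $j$, is at most
$$D_j(\nu_*)+\log|\mathcal P_{j-1}|+s_j\le13s_j\log\omega .$$
Call a leaf *light* for the group if its probability is at most $2^{-h_j/2}$. The other leaves occupy at most a fraction $2^{-h_j/2}$ of the block. For any event $H$, we have $p(H)\log(1/q(H))\le D(p\|q)+\log2$. So the expected mass of the leaves that are not light is at most $0.04$.

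Let $S$ be the covariance of the group, and let $\Pi$ project onto its eigenvectors with eigenvalue at most $\Lambda$. Then $\Pi S\Pi\preceq2\varphi(S)$. Also $E[S\mid j,c]\preceq S_c$, where $S_c$ is computed under $\nu_*$. Operator concavity and monotonicity give
$$E\,\Pi S\Pi\preceq(4/J)\Gamma_* .$$

Apply Lemma 8 to $(J/4)\Gamma_*^{-1/2}\Pi S\Pi\,\Gamma_*^{-1/2}$ with $r=J^5$. By Markov's inequality, we can fix $G\le\exp(10J^5\log J)$ groups with two properties. Their average light mass is at least $1/2$. The average of the corresponding matrices has at most $6m/J^5$ eigenvalues above $3$. Let $P$ project onto its other eigenvectors.

Put $\theta=10^{-5}/\log\omega$. The signal $z$ is built in $K$ independent steps. Each step chooses one of the $G$ groups uniformly. If the group has level $j$, the step is *active* with probability $\theta/s_j$. An active step draws a leaf $i$ from the group and a fair sign $\varepsilon$, and adds $\varepsilon s_j$ to $z_i$. We call $s_j$ its weight.

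Let $Y$ record the group and whether the step is active. Let $e$ be the vector attached to $i$, centered in its group. Set $\xi=0$ for an inactive step, and otherwise
$$\xi=\varepsilon\sqrt{\frac{Js_j}{12\theta}}\;Le,\qquad L=P\,\Gamma_*^{-1/2}\,\Pi .$$

This vector is admissible. The average of $LSL^T$ over the groups is at most $(12/J)I$, so $E\xi\xi^T\preceq I$. The two bounds involving $\Lambda$ follow from $\|L\|\le\omega$, $|e|^2\le Q$ and $\|\Pi S\Pi\|\le\Lambda$. Finally, (6) bounds the left side of (11) by
$$\frac{J^2}{144\theta}\,\omega^{14}m\,(12/J+\omega^2)\|A\|_F^2\le\omega^{17}m\|A\|_F^2 .$$

Let $F$ be spanned by $F_1$, the range of $\Gamma_*^{1/2}(I-P)$, the group means, and the ranges of the projections $I-\Pi$. Then
$$\dim F\le8m/J^5+G(1+Q/\Lambda)\le9K/J^3 .$$
Modulo $F$,
$$\Phi z=\sqrt{12\theta/J}\;\Gamma_*^{1/2}\sum_l\xi_l+\sum_{\text{active}}\varepsilon s_j\bigl(v_i-u(c_j)\bigr).$$
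By (8), the last sum has $L_2$ norm at most $\sqrt{\theta Km}/\omega^2$. Proposition 9 and (5) show that, with probability at least $0.8$,
$$\Phi z\in F+\lambda B,\qquad\lambda=10n^3b^{-1}\sqrt{12\theta/J}. \tag{18}$$

Call an outcome *good* if (18) and the following three conditions hold.

1. The sum of $h_j$ over the active steps is at most $K/4$.
2. The steps that draw light leaves have total weight at least $\theta K/4$.
3. No such step shares its leaf with another step.

The sum in condition 1 has mean at most $0.011K$. The weight in condition 2 has mean at least $\theta K/2$ and variance at most $\theta Ks_J$. Condition 3 fails with probability at most $K^22^{-h_1/2}$. Hence an outcome is good with probability at least $1/2$.

A good signal has $\|z\|_1\le K$. It is supported on a rooted tree with at most $Gh+K/4\le K/2$ nodes, because the steps of one group share the path to its block.

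Since $\lambda\ge K/J$, the set $F\cap(K+\lambda)B$ has a $\lambda$-net in $\|\cdot\|_B$ of size at most $(5J)^{\dim F}\le e^{K/J^2}$. So there is a set $\mathcal E$ of good outcomes, of probability at least $\frac12e^{-K/J^2}$, whose images have $\|\cdot\|_B$-diameter at most $4\lambda$. Fix a signal $z^0$ from $\mathcal E$.

Let $Z$ be the total weight of the steps that draw a light leaf in the support of $z^0$. Given its group, a step does so with probability at most $K2^{-h_j/2}\le e^{-s_j}/K$. Thus $Ee^Z\le(1+1/K)^K\le e$, and
$$\Pr(Z\ge\theta K/8)\le e^{1-\theta K/8}<\tfrac12e^{-K/J^2}.$$
Some outcome in $\mathcal E$ therefore has $Z<\theta K/8$. By conditions 2 and 3, its signal satisfies $\|z-z^0\|_1\ge\theta K/8$.

On the other hand, $\sigma_K(z-z^0)=0$ and $\|\Phi(z-z^0)\|_B\le4\lambda$. By (2),
$$\alpha\ge\frac{\theta K}{64\lambda}\ge c\,\frac{\sqrt\theta}{n^3}\,J\sqrt{K/m}.$$
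This is (4), and Theorem 3 is proved. ∎

## 4. Results and Discussion

**(A) Number of Measurements.** The two theorems combine as follows.

**Corollary 10.** *Let $N\to\infty$, with $K\ge\exp((\log\log N)^{13})$ and $\log\log K=(\log\log N)^{o(1)}$.*

1. *For each fixed $\alpha>4$, the least number of rows of a matrix with factor $\alpha$ is $K(\log\log N)^{2-o(1)}$.*
2. *If $M/K$ is a sufficiently large constant, the best factor is $(\log\log N)^{1-o(1)}$.*

The choice $K=\lceil\exp((\log\log N)^{13})\rceil$ meets these assumptions, while Theorem 1 holds for all $K$. Hence $2$ is the least exponent $t$ such that $O(K(\log\log N)^t)$ measurements always suffice for a constant factor. In particular, Indyk's question has a negative answer.

**(B) Consequence for Sensor Design.** With $M=4K$, no choice of matrix, step size or decoder satisfies (1) with a constant factor for all $N$ and $K$. This does not conflict with guarantees for exactly sparse signals, or for signals with a prescribed decay as in [2]. Theorem 1 does not conflict with the lower bound of [5], because its matrix is not required to preserve $\ell_1$ norms.

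**(C) Limitations.** The results are asymptotic and make no numerical prediction for short records. The matrix of Theorem 1 is dense, and its decoder searches over trees. Theorem 3 loses a power of $\log\log K$, because the covering estimate in Lemma 4 contains a power of $\log m$. This is why it gives nothing when $K$ is a power of $N$.

## 5. Conclusion and Perspectives

For a fixed factor $\alpha>4$, uniform $\ell_1$ recovery in the tree model costs $(\log\log N)^{2-o(1)}$ measurements per coefficient in the worst case over $K$. The lower bound holds for arbitrary real matrices and arbitrary decoders. It remains to decide whether the factor $(\log\log K)^{9/2}$ in Theorem 3 can be removed. That would also settle the case $K=N^{\gamma}$ with $0<\gamma<1$.
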